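\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ob}{\overline{\beta}}
\newtheorem{thm}{Theorem}

\title{Testing the Zero Score: a Short Proof of the Formula for the Optimal Reverse Variance in Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion probabilistic model (DPM) generates data through a chain of Gaussian transitions, each of which needs a mean and a variance. The Analytic-DPM theorem of Bao, Li, Zhu and Zhang expresses the KL-optimal choice of both through the score function. Existing proofs reach the variance by computing a posterior covariance matrix. We show that this computation can be omitted. The Pythagorean identity that certifies the optimal mean holds for every predictor, and at the predictor whose score is zero it \emph{is} the variance formula. The resulting proof consists of one differentiation, one expanded square and the inequality $\log t\le t-1$. It covers all forward processes of the original theorem, needs no density or moments of the data, and gives the exact excess loss of every competing model.
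\end{abstract}

\section{Introduction}

Diffusion probabilistic models (DPMs) corrupt data with Gaussian noise and fit a Markov chain that undoes the corruption \citep{sohl,ho,song}. The variances of this chain were at first commonly set by hand. \citet{bao} proved that the optimal variance at each timestep is an explicit function of one number, the mean squared norm of the score. Their method Analytic-DPM rests on this theorem.

Although the formula is short, its proof passes through seven lemmas. They reduce the objective to moment matching, transfer the covariance of $x_{n-1}$ given $x_n$ to that of $x_0$ given $x_n$, and express the average of the latter through the score. The later derivations known to us also compute a posterior covariance \citep{bao2,su,zhang}.

In this paper, we obtain the variance from the identity that already gives the mean. The mean squared error of a predictor of $x_{n-1}$ is the optimal error plus the squared distance to the optimal predictor. Hence the optimal error is known once we find a single predictor for which the other two terms are known. The predictor $x_n/\sqrt{\alpha_n}$, which a DPM uses when its score model outputs zero, has this property. Its error is pure Gaussian noise, because the data cancel, and it differs from the optimal predictor by a multiple of the score.

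The complete proof is in Appendix~\ref{app:main}. It uses no lemma and nothing beyond elementary probability. The variance bounds and the optimal KL divergence of \citet{bao} then follow in a few lines each. The tools are classical, and our contribution is the shorter route through them.

\section{Background}

We keep the setting of \citet{bao}. Let $q(x_0)$ be a probability distribution on $\R^d$. For a schedule $\beta_1,\dots,\beta_N\in(0,1)$, write $\alpha_n=1-\beta_n$, $\oa_n=\prod_{i\le n}\alpha_i$ and $\ob_n=1-\oa_n$, with $\oa_0=1$. Fix $\lambda_n\ge0$ with $\lambda_n^2\le\ob_{n-1}$, and let
\begin{equation}\label{eq:tilde}
\tilde\mu_n(x_n,x_0)=\sqrt{\oa_{n-1}}\,x_0+\sqrt{\ob_{n-1}-\lambda_n^2}\;\epsilon_n,
\qquad
\epsilon_n=\frac{x_n-\sqrt{\oa_n}\,x_0}{\sqrt{\ob_n}}.
\end{equation}
The forward process $q$ of \citet{song} draws $x_0$ from the data, draws $x_N$ from $\gN(\sqrt{\oa_N}\,x_0,\ob_NI)$, and sets
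\begin{equation}\label{eq:forward}
x_{n-1}=\tilde\mu_n(x_n,x_0)+\lambda_nz_n
\end{equation}
for $n=N,\dots,2$, each time with a fresh standard Gaussian vector $z_n$. Eq.~(\ref{eq:forward}) also holds for $n=1$, since $\lambda_1=0$ and $\tilde\mu_1(x_1,x_0)=x_0$. The choice $\lambda_n^2=\beta_n\ob_{n-1}/\ob_n$ gives DDPM, and $\lambda_n=0$ gives DDIM.

Each $\epsilon_n$ is standard Gaussian and independent of $x_0$. This holds for $n=N$ by definition, and it passes from $n$ to $n-1$ because $\ob_{n-1}^{1/2}\epsilon_{n-1}=(\ob_{n-1}-\lambda_n^2)^{1/2}\epsilon_n+\lambda_nz_n$. Thus $q(x_n|x_0)=\gN(x_n|\sqrt{\oa_n}\,x_0,\ob_nI)$, and $x_n$ has the positive density $q_n(x_n)=\int q(x_n|x_0)\,q(\mathrm dx_0)$. Its \emph{score function} is $\nabla\log q_n$. All expectations below are under $q$.

A reverse process is specified by measurable maps $\mu_n:\R^d\to\R^d$ and numbers $\sigma_n^2>0$:
\[
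p(x_{0:N})=\gN(x_N|0,I)\prod_{n=1}^Np(x_{n-1}|x_n),\qquad
p(x_{n-1}|x_n)=\gN(x_{n-1}|\mu_n(x_n),\sigma_n^2I).
\]
It is fitted by minimizing the KL divergence or the variational bound,
\begin{equation}\label{eq:obj}
\KL(q\|p)=\E\log\frac{q(x_{0:N})}{p(x_{0:N})},
\qquad
L_{\mathrm{vb}}=\E\log\frac{q(x_{1:N}|x_0)}{p(x_{0:N})}.
\end{equation}
Each objective takes values in $(-\infty,+\infty]$, and is $+\infty$ if the density in its numerator does not exist.

\section{Short Derivation of the Optimal Reverse Variance}

Throughout, we abbreviate
\[
\gamma_n=\sqrt{\ob_n/\alpha_n}-\sqrt{\ob_{n-1}-\lambda_n^2},
\]
which is positive because $\ob_n>\ob_{n-1}$. The following is Theorem~1 of \citet{bao}, supplemented by the exact optimality gap.

\begin{thm}\label{thm:main}
(Optimal reverse process, proof in Appendix~\ref{app:main})

Let $q(x_0)$ be any distribution other than a point mass. Then
\begin{align}
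\mu_n^*(x_n)&=\tilde\mu_n\Big(x_n,\frac{1}{\sqrt{\oa_n}}\big(x_n+\ob_n\nabla\log q_n(x_n)\big)\Big),\label{eq:mean}\\
\sigma_n^{*2}&=\lambda_n^2+\gamma_n^2\Big(1-\ob_n\frac{\E\|\nabla\log q_n(x_n)\|^2}{d}\Big)\label{eq:var}
\end{align}
define a reverse process $p^*$ that minimizes both objectives in Eq.~(\ref{eq:obj}). More precisely, for every reverse process $p$, with $t_n=\sigma_n^{*2}/\sigma_n^2$,
\begin{equation}\label{eq:gap}
\E\log\frac{p^*(x_{0:N})}{p(x_{0:N})}
=\sum_{n=1}^N\left[\frac{\E\|\mu_n^*(x_n)-\mu_n(x_n)\|^2}{2\sigma_n^2}+\frac d2\,(t_n-1-\log t_n)\right]\ge0,
\end{equation}
with equality only if, for all $n$, $\sigma_n^2=\sigma_n^{*2}$ and $\mu_n=\mu_n^*$ almost everywhere.
\end{thm}

The argument runs as follows.
\begin{itemize}
\item \emph{Mean.} Differentiating $q_n$ once shows that the residual $x_{n-1}-\mu_n^*(x_n)$ is centered given $x_n$. So Pythagoras' identity holds for every predictor $\mu_n$.
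\item \emph{Variance.} At the zero-score predictor $\mu_n(x)=x/\sqrt{\alpha_n}$, that identity says that the residual has mean square $d\sigma_n^{*2}$.
\item \emph{Optimality.} Inserting the same identity into the Gaussian log-density gives Eq.~(\ref{eq:gap}).
\end{itemize}

Excluding a point mass loses nothing from the original theorem, whose proof assumes a density. For a point mass, Eq.~(\ref{eq:var}) gives $\sigma_1^{*2}=0$, which is not an admissible variance.

For DDIM with $N\ge2$, and for data on a finite set, $\KL(q\|p)$ is infinite for every $p$. Eq.~(\ref{eq:gap}) remains valid in these cases, and it singles out $p^*$ as the unique maximum likelihood fit to the forward process.

\subsection{Bounding the Variance with Other Test Predictors}

The proof shows that $d\sigma_n^{*2}$ is the least mean squared error with which $x_{n-1}$ can be predicted from $x_n$. Every predictor therefore supplies an upper bound. The classical linear estimator gives the last bound below.

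\begin{thm}\label{thm:bounds}
(Bounds from test predictors, proof in Appendix~\ref{app:bounds})

In the setting of Theorem~\ref{thm:main}, $\lambda_n^2\le\sigma_n^{*2}\le\lambda_n^2+\gamma_n^2$. If $\E\|x_0-m\|^2\le dv$ for some $m\in\R^d$ and $v>0$, then also
\[
\sigma_n^{*2}\le\lambda_n^2+\gamma_n^2\,\frac{\oa_nv}{\oa_nv+\ob_n}.
\]
\end{thm}

This contains Theorem~2 of \citet{bao}. To recover their bound for data in $[a,b]^d$, let $m$ be the center of the cube, take $v=(b-a)^2/4$, and drop $\oa_nv$ from the denominator.

\section{Short Derivation of the Optimal KL on a Trajectory}

Fast samplers visit only the timesteps $1=\tau_1<\dots<\tau_K=N$. The associated forward process is a $K$-step instance of Eq.~(\ref{eq:forward}), with $\oa_{\tau_k}$ in place of $\oa_k$ and a noise level $\lambda_{\tau_{k-1}|\tau_k}$ in place of $\lambda_k$. Theorem~\ref{thm:main} therefore gives its optimal variances $\sigma_{\tau_{k-1}|\tau_k}^{*2}$. We also recover Theorem~3 of \citet{bao}, which they use to select the trajectory.

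\begin{thm}\label{thm:kl}
(Value of the optimum, proof in Appendix~\ref{app:kl})

Suppose that $q(x_0)$ has a density with finite entropy and finite second moment, and that $\lambda_{\tau_{k-1}|\tau_k}>0$ for $2\le k\le K$. Then the $K$-step process satisfies
\[
\KL(q\|p^*)=\frac d2\sum_{k=2}^K\log\frac{\sigma_{\tau_{k-1}|\tau_k}^{*2}}{\lambda_{\tau_{k-1}|\tau_k}^2}+c,
\]
where $c$ is finite and is the same for all trajectories.
\end{thm}

\section{Comparison with Existing Proofs}

Every route in Table~\ref{tab:cmp} identifies the optimal mean as a conditional expectation and relates it to the score. The routes differ in the further work that they need for Eq.~(\ref{eq:var}).

\begin{table}[ht]
\centering
\caption{Work needed for the variance formula once the optimal mean is known.}
\label{tab:cmp}
\medskip
\begin{tabular}{p{0.31\linewidth}p{0.61\linewidth}}
\toprule
Route & Further work\\
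\midrule
\citet{bao} & Law of total variance; matrix identity for the averaged posterior covariance; trace; rewriting of the coefficient\\[3pt]
\citet[Appendix~B]{zhang}, for one Gaussian step & Hessian formula for the posterior covariance; trace; Fisher information identity\\[3pt]
Least squares assembled from known parts & Reduction to the error in estimating $x_0$; Brown's identity for that error; rewriting of the coefficient\\[3pt]
This paper & Substitution of $\mu_n(x)=x/\sqrt{\alpha_n}$\\
\bottomrule
\end{tabular}
\end{table}

The original proof uses Lemmas 1, 2, 8, 9, 10, 11 and 13 of \citet{bao}. Ours keeps the first derivative computed in their Lemmas 10 and 11, and the scalar minimization in their Lemma 9. It has no entropy, no KL decomposition, no covariance matrix and no second derivative.

The third row is the shortest alternative that we could assemble from the works in Section~\ref{sec:related}. Our saving over it is smaller, and comes from working with $x_{n-1}-x_n/\sqrt{\alpha_n}$. This increment is Gaussian even when the forward process is not Markov. The auxiliary problem of estimating $x_0$ thus never arises, and $\gamma_n$ appears at once in its final form.

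\section{Related Work}\label{sec:related}

\textbf{Optimal covariances in DPMs.} Eqs.~(\ref{eq:mean}) and (\ref{eq:var}) are due to \citet{bao}. \citet{bao2} restate them through the conditional mean of the noise, and treat diagonal and full covariances as well as imperfect means. \citet{zhang} and \citet{ou} use the Hessian of the log-density, and \citet{akhtar} quantify the benefit of matching the full covariance. These works study state-dependent covariances, which our shortcut does not provide.

\textbf{DPMs as regression.} \citet{turner} present DDPM training as a sequence of Gaussian maximum likelihood regressions, and our last step takes the same view. That the best shared variance is the mean squared residual is a textbook fact. It is used for autoencoders by \citet{rybkin} and for diffusion denoisers by \citet{peng}.

\textbf{Estimation in Gaussian noise.} Eq.~(\ref{eq:tweedie}) below is Tweedie's formula \citep{robbins,efron}, with its usual proof. The decomposition in Eq.~(\ref{eq:pyth}) underlies denoising score matching \citep{vincent}, and \citet{raju} study its constant term. For $n=1$, our second step is, up to scaling, the identity of \citet{brown} between Bayes risk and Fisher information, whose proof by orthogonality is standard. Subtracting a rescaled noisy observation also has precedents inside covariance computations. It occurs in Lemma~11 of \citet{bao}, which their Appendix~E applies to a Markov step, and, as we recall it, in the exposition of \citet{su}. We apply this device directly to the general transition in Eq.~(\ref{eq:forward}), where it replaces the covariance computation.

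\section{Conclusion}

The optimal reverse variance of a DPM is the per-coordinate mean squared error of the zero-score predictor, less the per-coordinate mean square of the score correction. Seen this way, the mean, the variance and their optimality all come from one Pythagorean identity.

\begin{thebibliography}{99}

\bibitem[Akhtar et~al.(2026)]{akhtar}
M.~S. Akhtar, A.~El Gadarri, V.~F. Farias and A.~D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

\bibitem[Bao et~al.(2022a)]{bao}
F.~Bao, C.~Li, J.~Zhu and B.~Zhang. Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. \emph{ICLR}, 2022. arXiv:2201.06503.

\bibitem[Bao et~al.(2022b)]{bao2}
F.~Bao, C.~Li, J.~Sun, J.~Zhu and B.~Zhang. Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. \emph{ICML}, 2022. arXiv:2206.07309.

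\bibitem[Brown(1971)]{brown}
L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics}, 42:855--903, 1971.

\bibitem[Efron(2011)]{efron}
B.~Efron. Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association}, 106:1602--1614, 2011.

\bibitem[Ho et~al.(2020)]{ho}
J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem[Ou et~al.(2025)]{ou}
Z.~Ou, M.~Zhang, A.~Zhang, T.~Z. Xiao, Y.~Li and D.~Barber. Improving probabilistic diffusion models with optimal diagonal covariance matching. \emph{ICLR}, 2025. arXiv:2406.10808.

\bibitem[Peng et~al.(2024)]{peng}
X.~Peng, Z.~Zheng, W.~Dai, N.~Xiao, C.~Li, J.~Zou and H.~Xiong. Improving diffusion models for inverse problems using optimal posterior covariance. \emph{ICML}, 2024. arXiv:2402.02149.

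\bibitem[Raju and Zhang(2026)]{raju}
A.~Raju and K.~Zhang. The loss floor of denoising score matching: Fisher geometry from Schr\"odinger bridges. arXiv:2608.23916, 2026.

\bibitem[Robbins(1956)]{robbins}
H.~Robbins. An empirical Bayes approach to statistics. \emph{Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.

\bibitem[Rybkin et~al.(2021)]{rybkin}
O.~Rybkin, K.~Daniilidis and S.~Levine. Simple and effective VAE training with calibrated decoders. \emph{ICML}, 2021. arXiv:2006.13202.

\bibitem[Sohl-Dickstein et~al.(2015)]{sohl}
J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan and S.~Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}, 2015.

\bibitem[Song et~al.(2021)]{song}
J.~Song, C.~Meng and S.~Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021.

\bibitem[Su(2022)]{su}
J.~Su. Talks on generative diffusion models (7): optimal diffusion variance estimation, part 1 (in Chinese). Blog \emph{Scientific Spaces}, 2022. Cited from memory.

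\bibitem[Turner et~al.(2024)]{turner}
R.~E. Turner, C.-D. Diaconu, S.~Markou, A.~Shysheya, A.~Y.~K. Foong and B.~Mlodozeniec. Denoising diffusion probabilistic models in six simple steps. arXiv:2402.04384, 2024.

\bibitem[Vincent(2011)]{vincent}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23:1661--1674, 2011.

\bibitem[Zhang et~al.(2023)]{zhang}
M.~Zhang, A.~Hawkins-Hooker, B.~Paige and D.~Barber. Moment matching denoising Gibbs sampling. \emph{NeurIPS}, 2023. arXiv:2305.11650.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $n$. Eliminating $x_0$ from Eq.~(\ref{eq:tilde}) gives $\tilde\mu_n=x_n/\sqrt{\alpha_n}-\gamma_n\epsilon_n$. Eqs.~(\ref{eq:forward}) and (\ref{eq:mean}) therefore read
\begin{equation}\label{eq:incr}
x_{n-1}-\frac{x_n}{\sqrt{\alpha_n}}=\lambda_nz_n-\gamma_n\epsilon_n,
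\qquad
\mu_n^*(x_n)-\frac{x_n}{\sqrt{\alpha_n}}=\gamma_n\sqrt{\ob_n}\,\nabla\log q_n(x_n).
\end{equation}

\textbf{Mean.} The gradient of $q(x_n|x_0)$ in $x_n$ is $-\ob_n^{-1/2}\epsilon_n\,q(x_n|x_0)$. It is uniformly bounded, so we may differentiate $q_n$ under the integral sign. By Bayes' rule,
\begin{equation}\label{eq:tweedie}
\sqrt{\ob_n}\,\nabla\log q_n(x_n)=-\int\epsilon_n\,\frac{q(x_n|x_0)}{q_n(x_n)}\,q(\mathrm dx_0)=-\E[\epsilon_n|x_n].
\end{equation}
Hence the residual
\[
r=x_{n-1}-\mu_n^*(x_n)=\lambda_nz_n-\gamma_n\big(\epsilon_n-\E[\epsilon_n|x_n]\big)
\]
is square integrable and has $\E[r|x_n]=0$. For any measurable $\mu_n$, expanding the square given $x_n$ and then averaging yields, in $[0,\infty]$,
\begin{equation}\label{eq:pyth}
\E\|x_{n-1}-\mu_n(x_n)\|^2=\E\|r\|^2+\E\|\mu_n^*(x_n)-\mu_n(x_n)\|^2.
\end{equation}

\textbf{Variance.} Take $\mu_n(x)=x/\sqrt{\alpha_n}$. Since $z_n$ and $\epsilon_n$ are independent standard Gaussians, Eq.~(\ref{eq:incr}) turns Eq.~(\ref{eq:pyth}) into
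\[
d(\lambda_n^2+\gamma_n^2)=\E\|r\|^2+\gamma_n^2\,\ob_n\,\E\|\nabla\log q_n(x_n)\|^2.
\]
So both terms on the right are finite, and $\E\|r\|^2=d\sigma_n^{*2}$.

This variance is positive. Otherwise $r=0$, and averaging over $z_n$ gives $\epsilon_n=\E[\epsilon_n|x_n]$, so that $x_0=h(x_n)$ almost surely for some measurable $h$. As $q(x_n|x_0)>0$, for almost every data point $x_0$ the function $h$ then equals $x_0$ Lebesgue-almost everywhere. Only one point can have this property, and point masses were excluded.

\textbf{Optimality.} By Eq.~(\ref{eq:pyth}), every reverse process satisfies
\begin{equation}\label{eq:nll}
-\E\log p(x_{n-1}|x_n)=\frac d2\log(2\pi\sigma_n^2)+\frac{d\sigma_n^{*2}+\E\|\mu_n^*(x_n)-\mu_n(x_n)\|^2}{2\sigma_n^2}.
\end{equation}
For $p^*$, this is the finite number $\frac d2\log(2\pi\sigma_n^{*2})+\frac d2$. Subtracting it and summing over $n$ gives the identity in Eq.~(\ref{eq:gap}). The sign and the equality case follow from $\log t\le t-1$, which is strict for $t\ne1$. Finally, if an objective in Eq.~(\ref{eq:obj}) is finite at $p$, then replacing $p$ by $p^*$ lowers it by exactly $\E\log(p^*/p)$. If it is infinite at $p$, there is nothing to prove.
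\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

\begin{proof}
Write an arbitrary predictor as $\mu_n(x)=x/\sqrt{\alpha_n}-\gamma_nf(x)$. Since $z_n$ is independent of $(x_0,x_n)$, Eqs.~(\ref{eq:incr}) and (\ref{eq:pyth}) give
\[
d\sigma_n^{*2}=\min_{\mu_n}\E\|x_{n-1}-\mu_n(x_n)\|^2=d\lambda_n^2+\gamma_n^2\min_f\E\|\epsilon_n-f(x_n)\|^2.
\]
The last minimum is nonnegative, and $f=0$ shows that it is at most $d$. For the remaining bound, put $D=\oa_nv+\ob_n$ and $f(x)=\ob_n^{1/2}(x-\sqrt{\oa_n}\,m)/D$. Then
\[
\epsilon_n-f(x_n)=\frac{\oa_nv\,\epsilon_n-\sqrt{\oa_n\ob_n}\,(x_0-m)}{D}.
\]
As $\epsilon_n$ is centered and independent of $x_0$, this has mean square at most $d(\oa_n^2v^2+\oa_n\ob_nv)/D^2=d\,\oa_nv/D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

\begin{proof}
Let $(s,t)=(\tau_{k-1},\tau_k)$ with $k\ge2$. Eqs.~(\ref{eq:forward}) and (\ref{eq:nll}), applied to the $K$-step process, give
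\[
\E\log q(x_s|x_t,x_0)=-\frac d2\log(2\pi e\lambda_{s|t}^2),
\qquad
\E\log p^*(x_s|x_t)=-\frac d2\log(2\pi e\sigma_{s|t}^{*2}).
\]
Their difference is the term of index $k$ in the claimed formula. The remaining factors of $q/p^*$ contribute
\[
c=\E\log q(x_0)+\E\log q(x_N|x_0)-\E\log\gN(x_N|0,I)-\E\log p^*(x_0|x_1).
\]
Each of these four terms is finite and is determined by the law of $(x_0,x_1)$ or of $(x_0,x_N)$. Neither law depends on the trajectory.
\end{proof}

\end{document}
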